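# Cumulative Opinion Maximization at Horizon t: A (1 − 1/e + 1/polylog t)-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following problem of Saha, Ke, Khan and Lakshmanan: *choose $k$ seed users so that the total Friedkin–Johnsen opinion about a target candidate (the cumulative score) is as large as possible at a given time $t$.* Their algorithm has ratio $1-1/e-\varepsilon$, and standard pipage rounding raises this to $1-1/e+\Theta(1/t)$.

We give a randomized algorithm, polynomial in the network size and in $t$, with ratio $1-1/e+c/\log^{C}(t+2)$ for absolute constants $c,C>0$. It applies to every directed network, every budget, and all initial opinions and stubbornness values. The result is asymptotic: our constants improve on pipage rounding only for very large $t$.

## I. Introduction

In opinion maximization, a campaigner persuades a few users and relies on social influence to move the others. Gionis, Terzi and Tsaparas [2] studied this problem at equilibrium. Saha et al. [1] considered a vote held at a fixed time $t$. Their main worst-case guarantee [1, Theorem 13] is a $(1-1/e-\varepsilon)$-approximation for the cumulative score, obtained by running greedy on sampled random walks.

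That algorithm treats the walks as an arbitrary set system. A walk contains at most $t+1$ nodes, so pipage rounding [3] applied to the samples gives ratio $1-(1-\frac1{t+1})^{t+1}=1-1/e+\Theta(1/t)$, up to sampling error. This is the best earlier guarantee we know as a function of $t$. By using the Markov property, we replace $1/t$ with $1/\mathrm{polylog}\,t$.

**Theorem 1.** *There are absolute constants $c,C>0$ and a randomized algorithm with the following guarantee. Given any instance of Problem 1 below and any $\ell\ge1$, it runs in time polynomial in the input size, $t$ and $\ell$. With probability at least $1-n^{-\ell}$, it returns $k$ seeds whose cumulative score is at least*
$$\Big(1-\frac1e+\frac{c}{\log^{C}(t+2)}\Big)\cdot OPT .$$

**Challenges and Our Contributions.** The difficult instances are those in which almost every walk covered by the optimum meets exactly one optimal seed. On such instances we find seeds that are spaced along the walks more evenly than independent choices would be.

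- **Repeated visits (§IV).** A revisited seed counts only once, so coverage is not additive along a walk. We show that typical loops run through nearly interchangeable nodes, which can be merged.
- **The hard deadline (§V, §VI-A).** Whether a walk will still meet a seed depends on its age, but the decision to seed a node cannot. A semidefinite program and an entropy bound let us choose one reference age per node, consistently along most walks.
- **Multiscale rounding (§VI-B, §VI-C).** We round the program at $O(\log t)$ scales and join the results. The errors add across scales, so polylogarithmic accuracy suffices.

## II. Preliminaries

### A. Diffusion Model and Problem Formulation

The network has a set $V$ of $n$ users and a column-stochastic influence matrix $(w_{uv})$. User $v$ has stubbornness $d_v\in[0,1]$ and initial opinion $b_v^{(0)}\in[0,1]$ about the target. All inputs are rational. Opinions evolve by
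$$b_v^{(s+1)}=d_vb_v^{(0)}+(1-d_v)\sum_u w_{uv}b_u^{(s)} .$$
Seeding $v$ sets $d_v=b_v^{(0)}=1$.

**Problem 1** (FJ-Vote with the cumulative score [1]). Given $t$ and $1\le k\le n$, choose $k$ seeds $S$ maximizing $F(S)=\sum_v b_v^{(t)}[S]$.

### B. Random Walk Interpretation

Start a walk $X_0,X_1,\dots$ at a uniform node. From $v$, it stops forever with probability $d_v$ and moves to $u$ with probability $(1-d_v)w_{uv}$. We use the following notation.

- $P[a,b]$ is the set of nodes visited at times $a,\dots,b$, and $P=P[0,t]$. We also call the time index the walk's *age*.
- $T_v$ is the time of the first visit to $v$, and $\mathcal F_s$ is the history up to time $s$.
- $\Pr_v$ is the law of a *fresh* walk started at $v$.
- For a vector $x\ge0$, $x(A)=\sum_{v\in A}x_v$ is the *mass* of $A$, and $|x|=x(V)$.

Put $H(S)=\Pr[S\cap P\neq\emptyset]$. Let $S^*$ maximize $H$ among $k$-sets, and let $H^*=H(S^*)\ge1/n$.

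By [1, Theorem 9], $F(S)/n$ is the expectation of a variable equal to $1$ if $P$ meets $S$, and to the initial opinion of the last node otherwise. Hence
$$nH(S)\le F(S)\le F(\emptyset)+nH(S).\tag{1}$$
We approximate $H^*$ and return to $F$ in §VI-D.

### C. Parameters

Let $L=L_0+\lceil\log_2(t+2)\rceil$. In the list
$$1/L,\quad 1/K,\quad \delta,\quad \kappa,\quad \rho,\quad r,\quad \theta,\quad \eta,\quad \beta,\quad \gamma,\quad \epsilon,$$
each term is the tenth power of the previous one. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $L_0$. The integer $L_0$ is a sufficiently large constant; in particular $2^{-L}\le\epsilon$. We write TV for total variation distance.

We describe the algorithm as if probabilities were known exactly. The Appendix replaces them by estimates.

## III. Basic Results & Solution Framework

### A. Two Tools

The first tool is a form of randomized pipage rounding [3], [4].

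**Lemma 1.** *Let $x=\sum_i x^i$, with parts $x^i\ge0$, $|x^i|\le1$ and $|x|\le k$. One can sample $S$ with $|S|\le k$ such that, for every $A\subseteq V$,*
$$\Pr[S\cap A=\emptyset]\le\exp\Big(-x(A)-\tfrac12\sum_i x^i(A)^2\Big).$$

*Proof.* Start with $p_i=|x^i|$. While two of the $p_i$ are fractional, change them by opposite mean-zero amounts so that one becomes integral. Round a last fractional value without bias.

The product $\prod_i(1-p_ix^i(A)/|x^i|)$ is concave along each move, so its expectation does not increase. For each $i$ with final $p_i=1$, choose an independent node from $x^i/|x^i|$. Finally use $1-z\le e^{-z-z^2/2}$ on $[0,1]$. ∎

The second tool is an entropy-increment argument of the kind used for random walks in [5].

**Lemma 2.** *Let $(v,s)$ be random, with $s\in\{0,\dots,t\}$ and conditional law $\alpha_v$ given $v$. Let $(v',\Delta)$, with $\Delta\in\{0,1,\dots,\infty\}$, be independent of $s$ given $v$. Suppose the laws of $(v',s+\Delta)$ and $(v,s)$ are within TV distance $\zeta\le1/K$. Then*
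$$\mathbb E\,\mathrm{TV}(\alpha_v+\Delta,\alpha_{v'})=O(\zeta^{1/3}),$$
*where $\alpha+\Delta$ denotes the shifted law.*

*Proof.* Let $s'=\min(s+\Delta,t+1)$. Mix $\alpha_v$ with weight $\zeta$ of the uniform law on $\{0,\dots,t+1\}$, obtaining $\tilde\alpha_v$. Put $B=\ln((t+2)/\zeta)$. Since $0\le-\ln\tilde\alpha_v(s)\le B$,
$$\mathbb E[-\ln\tilde\alpha_{v'}(s')]\le \mathsf{Ent}(s\mid v)+O(\zeta B).$$
The pair $(s',\Delta)$ determines $s$ unless $s'=t+1$, which has probability at most $\zeta$. Thus
$$\mathsf{Ent}(s'\mid v,v',\Delta)\ge\mathsf{Ent}(s\mid v)-\zeta B.$$
Subtracting, the mean relative entropy of the conditional law of $s'$ with respect to $\tilde\alpha_{v'}$ is $O(\zeta B)=O(\zeta^{2/3})$. Apply Pinsker's inequality. ∎

### B. The Structure of Difficult Instances

On $\mathcal X=\{x\ge0:|x|\le k\}$, consider the concave Poisson relaxation (cf. [6])
$$G(x)=\mathbb E[1-e^{-x(P)}].$$
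Compute $x^0\in\mathcal X$ such that
$$\langle\nabla G(x^0),x-x^0\rangle\le\epsilon/n\le\epsilon H^*\qquad\text{for all }x\in\mathcal X.\tag{2}$$
Lemma 1 rounds $x^0$ to expected value at least $G(x^0)$. **Until §VI-D we therefore assume $G(x^0)<(1-1/e+\epsilon)H^*$.**

Let $\epsilon_1=\epsilon^{1/3}$ and $\mathcal U=\{|x^0(P)-1|\le\epsilon_1\}$. Put
$$\mathbb Q=\Pr[\,\cdot\mid\mathcal U],\qquad \mathbb Q^v=\mathbb Q(\,\cdot\mid v\in P).$$
For the analysis only, let $N=|S^*\cap P|$ and define
$$\mathcal E=\{N\ne1_{\mathcal U}\},\qquad \mathcal B=\Big\{\max_{s\le t}\Pr[\mathcal E\mid\mathcal F_s]\ge\gamma/2\Big\}\supseteq\mathcal E .$$
Call $v\in S^*$ *typical* if $k\mathbb Q(v\in P)\ge1-\gamma$ and $\mathbb Q^v(\mathcal B)\le\gamma/2$. Let $x^*$ be the indicator vector of the typical seeds.

**Lemma 3.**

- (a) $\Pr[\mathcal U]\ge(1-\gamma)H^*$.
- (b) *For every $x\in\mathcal X$,* $\mathbb E[1_{\mathcal U^c}(1-e^{-x(P)})]\le(\mathbb E_{\mathbb Q}|x(P)-1|+\gamma)\Pr[\mathcal U]$.
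- (c) *For every node $v$,* $k\mathbb Q(v\in P)\le1+\gamma$.
- (d) $\mathbb E_{\mathbb Q}|x^*(P)-1|\le3\gamma$.

*Proof.* Let $z=x^0(P)$ and $f(N,z)=e^{-N}-e^{-z}+e^{-z}(N-z)\ge0$. We have $G(1_{S^*})\ge(1-1/e)H^*+\Pr[N\ge2]/5$. So (2) gives
$$\mathbb Ef(N,z)+\Pr[N\ge2]/5\le2\epsilon H^* .$$
Now $f(1,z)=\Omega(\epsilon_1^2)$ off $\mathcal U$, and $f(0,z)=\Omega(1)$ on $\mathcal U$. Therefore $\Pr[\mathcal E]=O(\epsilon_1)H^*$ and $\Pr[\mathcal U]=(1\pm O(\epsilon_1))H^*$. This proves (a).

By (2), $G(x)\le(1-1/e+2\epsilon)H^*$ on $\mathcal X$. Subtracting the contribution of $\mathcal U$ proves (b), with $O(\epsilon_1)$ in place of $\gamma$.

Since $ze^{-z}\le\min(1/e,1-e^{-z})$, it follows that $\mathbb E[ze^{-z}]\le(1/e+O(\epsilon_1))\Pr[\mathcal U]$. Apply (2) to the vector with mass $k$ at $v$. This proves (c), again with $O(\epsilon_1)$.

Summing over $S^*$ gives $\mathbb E_{\mathbb Q}N\le1+O(\epsilon_1)$. As $\mathbb Q(N=0)=O(\epsilon_1)$, we get $\mathbb E_{\mathbb Q}|N-1|=O(\epsilon_1)$. Hence only $O(\epsilon_1/\gamma)k$ seeds have $k\mathbb Q(v\in P)<1-\gamma$. By Doob's inequality,
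$$\sum_{v\in S^*}\mathbb Q(\mathcal B,\,v\in P)\le\mathbb Q(\mathcal B)+\mathbb E_{\mathbb Q}|N-1|=O(\epsilon_1/\gamma).$$
So at most $O(\epsilon_1/\gamma^2)k\le\gamma k$ seeds are atypical. This proves (d). ∎

### C. Solution Overview

**Algorithm 1.**

1. Round $x^0$ by Lemma 1.
2. Choose $x$ in the convex set $\mathcal C$ of §IV-A.
3. If $x$ has large overlap, round it by Lemma 5 and go to step 6.
4. Otherwise merge nodes (§IV-C), and project $x$ onto the convex set $\mathcal C_x$ of §V.
5. If the projection is close to $x$, round by §VI. If not, replace $x$ by its projection and return to step 3.
6. Return the best set found.

The set $\mathcal C_x$ always contains $x^*$, so repeated projections make progress. This follows the round-or-cut principle [7]. If our standing assumption fails, a later step may be undefined or exceed its polynomial time bound. We then go directly to step 6.

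## IV. Removing Repeated Visits

### A. Good Nodes

Call $v$ *regular* if
$$k\mathbb Q(v\in P)\ge1-\gamma\qquad\text{and}\qquad\mathbb E_{\mathbb Q^v}\Pr[\mathcal U^c\mid\mathcal F_{T_v}]\le\gamma .$$
The second condition has the following consequence.

> **(Fresh)** Under $\mathbb Q^v$, replacing the walk after $T_v$ by a fresh walk changes its law by at most $\gamma$ in TV.

For regular $v$, define:

- $\alpha_v$, the law of $T_v$ under $\mathbb Q^v$;
- $\tau_v\ge0$, the largest integer such that any $\tau_v$ consecutive ages have $\alpha_v$-mass at most $r$;
- $\sigma_v$, an $r$-quantile of the remaining time, so that $\mathbb Q^v(t-T_v<\sigma_v)\le r\le\mathbb Q^v(t-T_v\le\sigma_v)$.

We use the pseudometric
$$\operatorname{dist}(u,v)=k\,\mathbb Q(P\text{ contains exactly one of }u,v).$$
A regular node $u$ *feeds* $v$ if $\operatorname{dist}(u,v)>\rho$ and $\Pr_u[T_v\le\min(\tau_v,\sigma_u)]\ge\rho$. A regular node $v$ is *good* if a fresh walk from $v$ meets a feeder of $v$ within $\tau_v$ steps with probability at most $\rho$.

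**Lemma 4.** *Every typical seed $v$ is good.*

*Proof.* Once a seed is visited, $\mathcal U^c$ implies $\mathcal E$. So $\mathbb Q^v(\mathcal B)\le\gamma/2$ makes $v$ regular.

Write $\tau=\tau_v$, and let $s_0$ be an $r$-quantile of $\alpha_v$. Let $f_u(j)$ be the probability that a fresh walk from $u$ meets $S^*\setminus\{v\}$ within $j$ steps, with $f_u(j)=0$ for $j<0$. By (Fresh),
$$r f_v(t-s_0)\le\mathbb Q^v(N\ge2)+\gamma\le2\gamma.\tag{3}$$

Fix a feeder $u$. Let $\mathcal A\in\mathcal F_{T_u}$ be the event that $u\in P$ and at least one of the following holds:

- $T_u<s_0+\tau$;
- $P[0,T_u]$ meets $S^*\setminus\{v\}$;
- $\Pr[\mathcal E\mid\mathcal F_{T_u}]\ge\gamma/2$.

Let $\mathcal A'$ also require a visit to $v$ during $[T_u,\min(t,T_u+\tau)]$. Since $u$ feeds $v$,
$$\mathbb Q^u(\mathcal A')\ge\rho(\mathbb Q^u(\mathcal A)-r)-\gamma.$$
On the other hand, $\mathcal A'\subseteq\mathcal B\cup\{T_v<s_0+2\tau\}$. So $\mathbb Q^u(\mathcal A')\le2\mathbb Q^v(\mathcal A')\le2(\gamma+3r)$. Hence $\mathbb Q^u(\mathcal A)=O(r/\rho)$.

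Outside $\mathcal A$, a walk in $\mathcal U$ that visits $u$ and misses $v$ either lies in $\mathcal E$ or meets another seed after $T_u$. Thus
$$\mathbb Q^u(v\notin P)\le O(r/\rho)+f_u(t-s_0-\tau).$$
Both nodes are visited with probability $(1\pm\gamma)/k$, and $\operatorname{dist}(u,v)>\rho$. So the left side is at least $\rho/3$.

Every feeder therefore has $f_u(t-s_0-\tau)\ge\rho/4$. By the strong Markov property and (3), a fresh walk from $v$ meets a feeder within $\tau$ steps with probability at most $8\gamma/(r\rho)\le\rho$. ∎

Let $\mathcal C$ consist of the vectors $x\in[0,1]^V$ that are supported on good nodes and satisfy
$$|x|\le k,\qquad \mathbb E_{\mathbb Q}|x(P)-1|\le3\gamma .$$
It is convex and contains $x^*$.

### B. Large Overlap

For $x\in\mathcal C$, let $\Pi_x$ be the law obtained by drawing $v\sim x/|x|$ and then a walk from $\mathbb Q^v$. It has density $1\pm O(\gamma)$ with respect to the measure $x_v1[v\in P]\,d\mathbb Q$. In particular, $\Pi_x(x(P)>2)=O(\gamma)$. Define
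$$\operatorname{ov}(x)=\mathbb E\min(1,x(P\cap P')),$$
where $v\sim x/|x|$ and $P,P'$ are drawn independently from $\mathbb Q^v$.

**Lemma 5.** *If $\operatorname{ov}(x)>\beta$, one can sample $S$ with $|S|\le k$ and $\mathbb E\,\mathbb Q(S\cap P\ne\emptyset)\ge1-1/e+\Omega(\beta)$.*

*Proof.* Let $q_{uv}=\mathbb Q(u,v\in P,\ x(P)\le2)$. Then
$$\operatorname{ov}(x)\le O(\gamma)+2k\sum_{u,v}x_ux_vq_{uv}^2 .$$
Sample walks from $\mathbb Q$ and discard those with $x(P)>2$. Group the nodes by the first remaining walk that contains them, as in min-wise hashing [8]. Unassigned nodes are singletons. Each group $A$ has $x(A)\le2$, and $u,v$ share a group with probability at least $kq_{uv}/3$.

Apply Lemma 1 with one part $\frac12x|_A$ per group, splitting the other half of $x$ into singletons. A walk with $x(P)\le2$ is missed with probability at most $e^{-x(P)}-\Omega(\sum_Ax(A\cap P)^2)$. Any other walk is missed with probability at most $e^{-x(P)}$. Averaging bounds the miss probability by $1/e+O(\gamma)-\Omega(k\sum x_ux_vq_{uv}^2)$. ∎

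### C. Small Overlap: Merging Nodes

Now fix $x\in\mathcal C$ with $\operatorname{ov}(x)\le\beta$. We need three more terms.

- A good node $v$ is *clean* if $\Pr_v[x(P[0,\sigma_v])<\eta]\le\rho$.
- A node $v\in P$ is *long* if the walk covers $x$-mass at least $\eta$ from its first visit to $v$ through its last visit by time $t$.
- A *far return* to $v$ is a return after visiting a clean node at distance more than $\rho$ from $v$. A fresh walk from $v$ makes a *short return* if it makes a far return while the $x$-mass it has covered is below $\eta$.

Let $D$ be the set of clean nodes $v$ satisfying
$$\mathbb Q^v(v\text{ is long})\le\eta^2,\qquad \Pr\nolimits_v[\text{short return}]\le4\rho,\qquad x(\{u:\operatorname{dist}(u,v)\le\rho\})\le\rho.\tag{4}$$

**Lemma 6.** *We have $x(V\setminus D)=O(\rho)k$ and $\mathbb E_{\mathbb Q}\,x(\{\text{long nodes}\})=O(\sqrt\beta/\eta)$.*

*Proof.* **(1) Past and future barely overlap.** Let $O_v=\min(1,x(P[0,T_v]\cap P[T_v,t]))$. Consider two independent walks through $v$, with first-visit ages $s$ and $s'$. If $s'\le s$, the second walk has at least $t-s$ further steps. By (Fresh), those steps can serve as the future of the first walk. Thus
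$$\mathbb E_{\Pi_x}\big[O_v\,\alpha_v([0,T_v])\big]\le\beta+2\gamma .$$
The factor $\alpha_v([0,T_v])$ is at most $\sqrt\beta$ with probability at most $\sqrt\beta$. So $\mathbb E_{\Pi_x}O_v=O(\sqrt\beta)$.

**(2) Long nodes.** Suppose $v$ is long and $O_v<\eta/2$. The nodes $u$ first visited between the first and last visits to $v$ then have mass at least $\eta/2$. For each of them, $v\in P[0,T_u]\cap P[T_u,t]$. So when $x(P)\le2$,
$$\tfrac\eta2\,x(\{\text{long nodes}\})\le3\sum_{u\in P}x_uO_u .$$
Walks with $x(P)>2$ contribute $O(\gamma)$ to the expected mass. This proves the second claim. The first condition of (4) therefore fails on mass $O(\sqrt\beta/\eta^3)k\le\rho k$.

**(3) Unclean nodes and heavy balls.** On any walk, the nodes with $x(P[T_v,t])<\eta$ have total mass below $\eta$, as one sees from the earliest of them. For a good unclean node, this event has $\mathbb Q^v$-probability at least $r\rho-\gamma$. So unclean nodes have mass $O(\eta/(r\rho))k\le\rho k$.

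If the last condition of (4) fails at $v$, then $\mathbb E[\min(1,x(P\cap P'))\mid v]\ge\rho/2$. Such nodes have mass at most $2\beta k/\rho\le\rho k$.

**(4) Short returns are quick.** Mark each node $u$ independently with probability $1-e^{-x_u/\theta}$. Let $v'$ be the first marked node of a fresh walk from $v$, reached after $\Delta$ steps. Put $\Delta=\infty$ if there is none.

We claim that, under $\Pi_x$, the laws of $(v',T_v+\Delta)$ and $(v,T_v)$ are within $O(\theta)$ in TV. By (Fresh), we may use the walk's own future. A node of $P[0,T_v]\cap P[T_v,t]$ is marked with probability $O(\sqrt\beta/\theta)$. Comparing sums with $\int_0^\infty e^{-z/\theta}dz$ gives, on every walk,
$$\sum_{v\in P}x_ve^{-x(P[T_v,t])/\theta}\le\theta,\qquad \sum_{v:\,T_v<T_u}x_ve^{-x(P[T_v,T_u-1])/\theta}\,\frac{x_u}{\theta}\le x_u .$$
By the first bound, with probability $1-O(\theta)$ a marked node is reached by time $t$ and was not visited by time $T_v$. By the second, on this event the law of $(v',T_v+\Delta)$ is at most $1+O(\gamma)$ times that of $(v,T_v)$. This proves the claim, and Lemma 2 yields
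$$\mathbb E\,\mathrm{TV}(\alpha_v+\Delta,\alpha_{v'})=O(\theta^{1/3}).$$

Suppose the first far return is short and occurs at time $T$. Its loop contains a mark with probability at most $\eta/\theta$. If it contains none, then $(v',\Delta-T)$ describes the first mark of the fresh walk after $T$. Apply the last bound to both walks and use the triangle inequality:
$$\mathbb E\big[1_{\text{short}}\,\mathrm{TV}(\alpha_v+T,\alpha_v)\big]=O(\theta^{1/3}).$$
If $T>\tau_v$, some $T$ consecutive ages have mass above $r$. Comparing distribution functions then shows that this TV distance exceeds $r$. So, outside a set of mass $\rho k$, short returns with $T>\tau_v$ have probability at most $\rho$.

**(5) Quick short returns are rare.** Let $v$ be good, and consider a short return with $T\le\tau_v$. Let $u$ be its first clean node at distance more than $\rho$ from $v$. One of the following occurs:

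- $u$ feeds $v$;
- $u$ does not feed $v$, yet the walk goes from $u$ to $v$ within $\min(\tau_v,\sigma_u)$ steps;
- the first $\sigma_u$ steps from $u$ cover mass below $\eta$.

Each case has probability at most $\rho$, by the definitions of good, feeder and clean respectively. Together with step (4), this gives the middle condition of (4). ∎

Choose a maximal $R\subseteq D$ with pairwise distances above $\rho$. Assign each $v\in D$ a representative $\hat v\in R$ within distance $\rho$. For $x'\in\mathcal C$, define the merged vector
$$\hat x'_u=\sum_{v\in D:\,\hat v=u}x'_v .$$
Then
$$\mathbb E_{\mathbb Q}|\hat x'(P)-1|\le2\rho+2x'(V\setminus D)/k.\tag{5}$$
For $x'=x$ this is $O(\rho)$. Also $\hat x_u\le\rho$, by (4). Finally, (4) and (Fresh) give
$$\mathbb Q^v(\text{a far return to }v\text{ occurs by time }t)\le5\rho\qquad(v\in R).\tag{6}$$

### D. The Trace

Let $t_0$ be the first time with $\hat x(P[0,t_0])\ge\sqrt\rho$, and put $\mathbb W=\Pr[\,\cdot\mid t_0\le t]$. Lemma 3(b) and (5) give $\mathrm{TV}(\mathbb W,\mathbb Q)=O(\sqrt\rho)$.

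Set $Z_0=X_{t_0}$. Let $Z_{j+1}$ be the next node of $R\setminus\{Z_j\}$ to be visited, at time $t_{j+1}$. If there is none, the sequence enters a dead state of mass zero, with $t_{j+1}=\infty$. Under $\mathbb W$, this *trace* is a time-homogeneous Markov chain, and $t_{j+1}-t_j$ depends on the past only through $Z_j$. Define
$$Y_j=\sum_{i<j}\hat x(Z_i),\qquad J=\#\{j:t_j\le t,\ Y_j<2\},\qquad n_v=\#\{j:t_j\le t,\ Z_j=v\}.$$
The event $\{j<J\}$ is determined at time $t_j$. Moreover $Y_J\le3$ and $J\le t+1$.

**Lemma 7.** *There is an efficiently recognizable event $\mathcal G\subseteq\mathcal U\cap\{t_0\le t\}$, of probability at least $1-\kappa$ under both $\mathbb W$ and $\mathbb Q$, on which*
$$|\hat x(P)-1|\le\sqrt\rho,\qquad \sum_v\hat x_v\,\big|n_v-1[v\in P]\big|\le2\sqrt\rho .$$
*In addition, $\mathbb E_{\mathbb W}[1_{\mathcal G}(n_v-1)_+]=O(L\rho/k)$ for every $v\in R$.*

*Proof.* Consecutive trace occurrences of $v$ enclose a far return. Given the past, this loop has $x$-mass below $\eta$ with probability at most $4\rho$. Let $\mathcal G_0\subseteq\mathcal U\cap\{t_0\le t\}$ require that:

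- no node has $L$ consecutive loops of this kind by time $t$;
- $x(P)\le2$;
- long nodes have total $x$-mass at most $\eta/2$.

A union bound and Lemma 6 show that $\mathcal G_0$ has probability $1-O(\sqrt\rho)$.

A node that lies in three loops at $v$, each of mass at least $\eta$, is long. So on $\mathcal G_0$, there are at most $8/\eta$ such loops at $v$. There are none unless $v$ is long. Thus $n_v\le L$ if $v$ is not long, and $n_v\le9L/\eta$ otherwise. By (4) and (6),
$$\mathbb E_{\mathbb W}[1_{\mathcal G_0}(n_v-1)_+]=O(L\rho/k).$$
Obtain $\mathcal G$ by also requiring $|\hat x(P)-1|\le\sqrt\rho$ and $\sum_v\hat x_v(n_v-1)_+\le\sqrt\rho$. By Markov's inequality, this costs probability $O(L\sqrt\rho)$. Nodes of $P\cap R$ with $n_v=0$ were visited before $t_0$, so their $\hat x$-mass is below $\sqrt\rho$. ∎

In particular, $\mathbb E_{\mathbb W}Y_J=1\pm O(\kappa)$.

## V. A Semidefinite Relaxation

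### A. The Program

Lay the trace on a line, giving $Z_j$ the interval $[Y_j,Y_{j+1})$. Let $j(y)$ index the interval containing $y$. Let $\Pi$ be the product of $\mathbb W$ and Lebesgue measure, restricted to $0\le y<Y_J$ and normalized.

Under $\Pi$, given $v=Z_{j(y)}$, the following three objects are independent: the past, the uniform offset $y-Y_{j(y)}$, and the fresh future. Let $\bar\alpha_v$ be the conditional law of the age $t_{j(y)}$, chosen arbitrarily if $v$ has probability zero.

For $0\le i\le L$, put $\delta_i=2^{-i}\delta$ and $\lambda_i=K\delta_i$.

**Experiment $i$.**

1. Draw a walk and a position $y$ from $\Pi$, and draw $h$ uniformly from $[0,\lambda_i]$.
2. With $j=j(y)$ and $j'=j(y+h)$, set
$$v=Z_j,\quad v'=Z_{j'},\quad s=t_j,\quad \Delta=t_{j'}-t_j,\quad m(x')=\sum_{j\le l<j'}\hat x'(Z_l).$$
If $j'$ does not exist, put $\Delta=\infty$.
3. Make a second walk by resampling the past given $v$, keeping the offset and the future. Let $\tilde s$ be its age at this visit.

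Each walk, with its position, has law $\Pi$. Let $\mathcal V$ be the event that both walks lie in $\mathcal G$ and that both shifted positions are below their respective $Y_J$. Then $\Pr[\mathcal V^c]=O(\kappa+\lambda_i)$.

Shifting $y$ by $h$ changes $\Pi$ by $O(h)$ in TV. So Lemma 2 gives
$$\mathbb E\,\mathrm{TV}(\bar\alpha_v+\Delta,\bar\alpha_{v'})=O(K^{-3}).\tag{7}$$

**Variables.** For each state $p=(v,s)\in R\times\{0,\dots,t\}$, take a scalar $a_p\in[0,1]$, a complex unit vector $U_p$, and a real vector $A_p$ of norm at most one. Inner products are linear in their first argument. Define the *feature*
$$\mathbf f(v,s,\tilde s)=(U_{v,s},\ A_{v,s}-A_{v,\tilde s})$$
and the *defect*
$$\operatorname{def}(p,p',m)=\big|\langle U_p,U_{p'}\rangle-1-2\pi\mathrm i(a_p-a_{p'}-m)\big| .$$

**Constraints.** Whenever $\max(s,s')\le\min(\tilde s,\tilde s')$, require
$$\operatorname{def}((v,s),(v,s'),0)\le80\,\|\mathbf f(v,s,\tilde s)-\mathbf f(v,s',\tilde s')\|^2.\tag{8}$$
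In each experiment, define on $\mathcal V$
$$\operatorname{err}=\operatorname{def}\big((v,s),(v',s+\Delta),m(x')\big)+\|A_{v,s}-A_{v,\tilde s}-A_{v',s+\Delta}+A_{v',\tilde s+\Delta}\|^2,$$
and require
$$\mathbb E[1_{\mathcal V}\operatorname{err}]\le\lambda_iL^2\big(\kappa+x'(V\setminus D)/k\big).\tag{9}$$

The experiments depend on the fixed vector $x$. The constraints are convex in $x'$, $a$ and the Gram matrices. Let $\mathcal C_x$ be the compact convex set of those $x'\in\mathcal C$ for which they are feasible.

### B. Correctness Guarantee

**Lemma 8.** $x^*\in\mathcal C_x$.

*Proof.* Put $\xi=x^*(V\setminus D)/k$. Two typical seeds cannot share a representative, since they would then usually occur together. So $\hat x^*$ is the indicator of a set $\hat S\subseteq R$.

Let $B_{v,s}$ be the probability that a fresh walk from $v$ meets $\hat S$ within $t-s$ steps. Use the one-dimensional solution
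$$a_p=A_p=\min(1,\max(0,3B_p-1)),\qquad U_p=e^{2\pi\mathrm ia_p}.$$

**Constraint (8).** Put $z=a_{v,s}-a_{v,s'}$ and $z'=a_{v,\tilde s}-a_{v,\tilde s'}$. Monotonicity in age gives $|z|+|z'|\le1$. The defect is at most $2\pi^2z^2$. If $|z|\le2/3$, then $|e^{2\pi\mathrm iz}-1|\ge|z|$. Otherwise $|z-z'|\ge2|z|-1\ge|z|/2$. In both cases (8) holds.

**Constraint (9).** Let $M=\sum_{v\in\hat S}n_v$. Put $M_0=0$ if $\hat S$ is visited before $t_0$, and $M_0=1$ otherwise.

Suppose $P$ contains exactly one node of $\hat S$, and that node has no far return by time $t$. Then $M=M_0$, because $Z_0$ is first visited at $t_0$. By (5), (6) and Lemma 7,
$$\mathbb W(M\ne M_0)=O(\kappa+\xi),\qquad \mathbb E_{\mathbb W}[1_{\mathcal G}(M-1)_+]=O(\kappa+\xi).\tag{10}$$

Write $a_j=a_{Z_j,t_j}$ and $c_j=\#\{l<j:Z_l\in\hat S\}$. For $j\le j'<J$, set
$$z_{jj'}=a_j-a_{j'}-(c_{j'}-c_j),\qquad \chi_{jj'}=\min(z_{jj'}^2,|z_{jj'}|).$$
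The defect in err is $O(\chi_{jj'})$. The second term of err is the squared difference of the two walks' values of $z_{jj'}$, and it is at most $4$. So err is at most a constant times the sum of the two walks' values of $\chi$.

Fix $h$ and $y_0\in[0,h)$, and cut the line at $y_0,y_0+h,y_0+2h,\dots$. Sum $\chi$ over consecutive cut points below $Y_J$. By averaging over $y_0$, it suffices to show that this sum, multiplied by $1_{\mathcal G}$, has expectation $O(L)(\kappa+\xi)$.

Call a walk *calm* if $\mathbb W(M\ne M_0\mid\mathcal F_{t_j})<1/3$ for all $j$. For $j<J$ we have $B_{Z_j,t_j}=\mathbb W(M>c_j\mid\mathcal F_{t_j})$. On a calm walk this gives $a_j=M_0-c_j$, so the sum vanishes. By Doob's inequality and (10), the other walks have probability $O(\kappa+\xi)$.

The indices of the cut points, capped at $J$, are stopping times. For each $c\le t+1$, observe the martingale $\mathbb W(M>c\mid\mathcal F_{t_j})$ at these indices. From any stopping time, its remaining sum of squared increments has mean at most $1/4$, and each term is at most $1$. Restarting whenever the accumulated sum reaches $1$ shows that the total exceeds $4L$ with probability at most $4^{-2L}$.

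Suppose none of these totals exceeds $4L$. The pieces on which $c_j$ is constant then contribute $O(L)(1+M)$. The other pieces contribute $O(M)$. In the exceptional case the sum is $O(t+1)$, which adds $O((t+2)^24^{-2L})=O(\epsilon)$ to the expectation. Now (10) gives the required bound. ∎

Let $\zeta=\epsilon2^{-L}/(n(t+1))$, and let $x'$ be the Euclidean projection of $x$ onto $\mathcal C_x$. By Lemma 8,
$$\|x'-x^*\|^2\le\|x-x^*\|^2-\|x'-x\|^2 .$$
So within $n/\zeta^2+1$ iterations, either Lemma 5 applies or $\|x'-x\|\le\zeta$.

In the latter case, take a feasible solution for $x'$ and replace $m(x')$ by $m=m(x)=Y_{j'}-Y_j$. By Lemma 6, it satisfies (8) and, in every experiment,
$$\mathbb E[1_{\mathcal V}\operatorname{err}]\le3L^2\kappa\lambda_i.\tag{11}$$

## VI. Multiscale Rounding

### A. One Scale

Write $\|z\|_q$ for the distance from $z$ to $q\mathbb Z$.

**Lemma 9.** *For each $0\le l\le L$, one can sample $\phi_l:R\to\mathbb R/\delta_l\mathbb Z$ such that, in every experiment $i\ge l$,*
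$$\mathbb E\big[1[y+h<Y_J]\,\|\phi_l(v')-\phi_l(v)-m\|_{\delta_l}\big]\le\delta_l/K .$$

*Proof.* **(1) Phases for states.** We apply complex Gaussian rounding [9] to tensor powers. Let $\nu=1/\delta_l$, which is an integer. Sample standard complex Gaussians with
$$\mathbb E[\Gamma_p\overline{\Gamma_{p'}}]=\langle U_p,U_{p'}\rangle^{\nu}.$$
This matrix is positive semidefinite by the Schur product theorem. Put $\phi(p)=\frac{\delta_l}{2\pi}\arg\Gamma_p-a_p$ modulo $\delta_l$.

Suppose $\operatorname{def}(p,p',m)\le b\le1$, and put $z=a_p-a_{p'}-m$. Since $|\langle U_p,U_{p'}\rangle|\le1$, we have $(2\pi z)^2\le(1+b)^2-1\le3b$. Hence $|\langle U_p,U_{p'}\rangle-e^{2\pi\mathrm iz}|\le3b$, and
$$\mathbb E|\Gamma_p-e^{2\pi\mathrm i\nu z}\Gamma_{p'}|^2\le6\nu b .$$
Use $\Pr[|\Gamma_p|\le q]\le q^2$ with $q=(\nu b)^{1/6}$. This gives
$$\mathbb E\|\phi(p')-\phi(p)-m\|_{\delta_l}=O(\delta_l(\nu b)^{1/3}).\tag{12}$$

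**(2) Pairs of ages.** Split $\bar\alpha_v$ at its median into normalized lower and upper halves, dividing the median atom if necessary. Let $\pi_v$ be their product. Then $\pi_v\le4\bar\alpha_v\otimes\bar\alpha_v$, and (8) applies to any two pairs in its support.

Taking a lower half increases TV distance by a factor of at most $4$. To see this, order the two laws by their medians. The first unnormalized half exceeds the second by at most their TV distance below the later median, and by at most the same amount at that median. Upper halves are symmetric. So (7) gives
$$\mathbb E\,\mathrm{TV}(\pi_v+(\Delta,\Delta),\pi_{v'})=O(K^{-3}).\tag{13}$$

**(3) Choosing the ages.** Let $\varrho^2=\delta_l/K^6$, and regard features as real vectors. Following [10], hash a feature to $L^2$ independent values $\lfloor\langle \mathbf g,\mathbf f\rangle/\varrho+u\rfloor$, with $\mathbf g$ standard Gaussian and $u$ uniform on $[0,1]$.

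Features at distance $d$ receive different hashes with probability at most $L^2d/\varrho$. Features at distance at least $\varrho$ collide with probability at most $0.7^{L^2}$.

For each $v$, consider the law of the hash of $\mathbf f(v,s,\tilde s)$ under $\pi_v$. Sample all these laws jointly by correlated sampling [11], under which two samples differ with probability at most twice the TV distance of their laws. Draw $(s_v,\tilde s_v)$ from $\pi_v$ conditioned on the sampled hash. Set $\phi_l(v)=\phi(v,s_v)$.

**(4) Analysis.** The chosen pair has law $\pi_v$, independently of the hash function, the future of the walk, and $\Gamma$. With probability $1-O(K^{-2})$, all of the following hold.

- The shifted pair $(s_v+\Delta,\tilde s_v+\Delta)$ lies in the support of $\pi_{v'}$. This follows from (13).
- The chosen pair has $\operatorname{err}\le\sqrt\kappa\lambda_i$. This follows from (11) and the density bound in step (2).
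- Its feature and the shifted feature have the same hash. Indeed, their squared distance is at most $2\operatorname{err}\le2\sqrt\kappa K\delta_l$.
- The hashes sampled at $v$ and $v'$ agree. Indeed, the preceding bounds and (13) make the expected TV distance of the two hash laws $O(K^{-2})$.
- Among the at most $(t+1)^2$ features at $v'$, no two at distance at least $\varrho$ collide.

On this event, the shifted feature is within $\varrho$ of the feature chosen at $v'$. By (8),
$$\operatorname{def}((v',s_v+\Delta),(v',s_{v'}),0)\le80\delta_l/K^6 .$$
Apply (12) from $(v,s_v)$ to $(v',s_v+\Delta)$, and then from there to $(v',s_{v'})$. The total expected error is $O(\delta_l/K^2)$. ∎

### B. Joining the Scales

For $S\subseteq R$, start the trace at $v$ and let $j_S$ be its first index in $S$. Define
$$\psi(v)=\mathbb E_v\Big[1[j_S<\infty]\prod_{j<j_S}(1+\hat x(Z_j)/\delta)^{-1}\Big],$$
with $\psi=0$ at the dead state. This quantity measures how soon $S$ is met. Points placed on a line at rate $1/\delta$ give the analogous average $1/2$ if they are Poisson, and $1-1/e$ if they are evenly spaced. We need an average above $1/2$.

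**Lemma 10.** *One can sample $S\subseteq R$ with $\Pr[v\in S]=\hat x_v/\delta$ and $\mathbb E_S\mathbb E_\Pi\,\psi(Z_{j(y)})\ge0.59$.*

*Proof.* Let $[z]_l$ be the representative of $z$ modulo $\delta_l$ in $[-\delta_l/2,\delta_l/2)$. With independent uniform shifts $u_l$, define maps into $\mathbb R/\delta\mathbb Z$ by
$$\Phi_0=\phi_0,\qquad \Phi_l=\Phi_{l-1}+[\phi_l-\Phi_{l-1}+u_l]_l .$$
On the line, put $\Phi(y)=\Phi_L(Z_{j(y)})+y-Y_{j(y)}$.

Fix experiment $i$, and let $z_l=[\phi_l(v')-\phi_l(v)-m]_l$ for $l\le i$. Suppose the error $\Phi_{l-1}(v')-\Phi_{l-1}(v)-m$ equals $z_{l-1}$. The two arguments of the correction then differ by $z_l-z_{l-1}$ modulo $\delta_l$. So the error of $\Phi_l$ equals $z_l$, except with probability at most $(|z_l|+|z_{l-1}|)/\delta_l$ over $u_l$.

The corrections after level $i$ move each value by at most $\delta_i/2$ in total. Lemma 9 therefore shows that, with probability $1-O(L/K)$,
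$$y+h<Y_J\quad\text{and}\quad\|\Phi(y+h)-\Phi(y)-h\|_\delta\le2\delta_i.\tag{14}$$

Call $y<Y_J$ *steady* if both of the following hold:

- $y+\lambda_L$ lies in the same interval as $y$;
- for every $i$, (14) holds for at least three quarters of the $h\in[0,\lambda_i]$.

By Markov's inequality and $J\le t+1$, a $\Pi$-random position is steady with probability $1-O(L^2/K)$.

Take steady positions $y<y'$ with $d=y'-y\le0.9\delta$. We claim that $\Phi(y)\ne\Phi(y')$. This is clear if they share an interval. Otherwise $d>\lambda_L$, and we choose $i$ with $4d\le\lambda_i<8d$. The two forward windows overlap in length at least $3\lambda_i/4$. So some point satisfies (14) from both positions, and
$$\|\Phi(y')-\Phi(y)-d\|_\delta\le4\delta_i<32d/K<d/9\le\|d\|_\delta .$$
This proves the claim.

Choose $\omega$ uniformly in $\mathbb R/\delta\mathbb Z$, and let
$$S=\{v:\omega\in\Phi_L(v)+[0,\hat x_v)\}.$$
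Its marginals are as stated. If $\Phi(y+z)=\omega$, the trace meets $S$ within mass $z+\rho$ of the start of the interval of $y$. The map $\Phi$ is a piecewise translation, and it is injective on the steady points of $[y,y+0.9\delta]$. Since the future is fresh under $\Pi$,
$$\mathbb E\,\psi(Z_{j(y)})\ge\int_0^{0.9\delta}e^{-(z+\rho)/\delta}\Pr[y+z\text{ is steady}]\,\frac{dz}\delta\ge1-e^{-0.9}-O(L^2/K)\ge0.59 .\qquad∎$$

### C. From Even Spacing to Coverage

The set $S$ is too large for the budget. We use it to perturb $\hat x$.

**Lemma 11.** *One can sample $S'$ with $|S'|\le k$ and $\mathbb E\,\mathbb Q(S'\cap P\ne\emptyset)\ge1-1/e+\Omega(\delta^5)$.*

*Proof.* Let $\mathsf P$ be the trace's transition operator, and put $g=\psi-\mathsf P\psi$. On $S$ we have $\psi=1$ and $0\le g\le1$. Off $S$ we have $g_v=-\hat x_v\psi(v)/\delta$.

Taking expectations over $S$ and $\mathbb W$, define, for $i=1,2$,
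$$\Sigma=\sum_{j<J}g(Z_j),\qquad \Lambda_i=\sum_{j<J,\ Z_j\in S}g(Z_j)^i,\qquad \Psi_i=\mathbb E\sum_{j<J,\ Z_j\notin S}\hat x(Z_j)\psi(Z_j)^i .$$
Lemma 10 and $\hat x_v\le\rho$ give $\Psi_1\ge0.58$.

**(1) A variance bound.** Telescoping gives
$$\Sigma=\psi(Z_0)-\psi(Z_J)+\mathcal M,\qquad \mathcal M=\sum_{j<J}\big(\psi(Z_{j+1})-\mathsf P\psi(Z_j)\big).$$
Given $S$, the sum $\mathcal M$ is a stopped martingale. So $\bar\Sigma=\mathbb E[\Sigma\mid S]$ lies in $[-1,1]$, and $\mathbb E\Lambda_1=\Psi_1/\delta+O(1)$. By orthogonality of the increments,
$$\mathbb E\mathcal M^2\le1+\mathbb E\sum_{j<J}(2\psi g-g^2)(Z_j)\le1+2\mathbb E\Lambda_1-\mathbb E\Lambda_2-2\Psi_2/\delta .$$
The expected number of $j<J$ with $Z_j\in S$ is $(1\pm O(\kappa))/\delta$. Cauchy–Schwarz therefore gives $\mathbb E\Lambda_2\ge\Psi_1^2/\delta-O(1)$, and also $\Psi_2\ge\Psi_1^2-O(\kappa)$. Hence
$$\mathbb E\Lambda_2-\mathbb E\mathcal M^2\ge(4\Psi_1^2-2\Psi_1)/\delta-O(1)\ge0.18/\delta .$$
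Since $|\Sigma-\mathcal M|\le1$ and $\mathbb E\mathcal M^2=O(1/\delta)$, we obtain
$$\mathbb E\Lambda_2-\mathbb E(\Sigma-\bar\Sigma)^2\ge0.1/\delta.\tag{15}$$
Also $0\le\Lambda_2\le\Lambda_1\le\Sigma+3/\delta$. So $\mathbb E\Lambda_2^2=O(\delta^{-2})$.

**(2) The perturbation.** Set
$$x^+=(1-b)\hat x+\delta^3g,\qquad b=\delta^3\sum_vg_v/|\hat x| .$$
The coordinates of $x^+$ sum to $|\hat x|\le k$. We have $\mathbb E_S|g_v|\le2\hat x_v/\delta$, and $|\hat x|\,\mathbb Q(v\in P)=1\pm O(\rho)$ for $v\in R$.

The set $S$ is independent of the walk. By Lemma 7, replacing a trace sum of $g$ or $g^21_S$ by the corresponding sum over $P$ costs $O(\kappa)$ in mean absolute value on $\mathcal G$. The complement of $\mathcal G$ carries expected mass $O(\kappa)$, both for $\hat x(P)$ under $\mathbb Q$ and for $Y_J$ under $\mathbb W$. Consequently
$$\mathbb E|b-\delta^3\bar\Sigma|=O(\kappa).$$
So $|b|\le1/2$ except with probability $O(\kappa)$, and then $x^+\in[0,1]^V$. In that case apply Lemma 1 to $x^+$ with singleton parts. Otherwise return any feasible set.

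**(3) The value.** On $S$ we have $x^+_v\ge\delta^3g_v$. The function $\min(1,e^{-z})$ is decreasing and 1-Lipschitz. By step (2), the mean miss probability under $\mathbb Q$ is thus at most
$$e^{-1}\mathbb Ee^{-w}+O(\kappa),\qquad\text{where } w=\delta^3(\Sigma-\bar\Sigma)+\tfrac12\delta^6\Lambda_2 .$$
As $w\ge-4\delta^2$, we have $e^{-w}\le1-w+w^2/2+O(\delta^6)$. By (15) and the moment bounds,
$$\mathbb Ee^{-w}\le1-\tfrac12\delta^6\big(\mathbb E\Lambda_2-\mathbb E(\Sigma-\bar\Sigma)^2\big)+O(\delta^6)\le1-\delta^5/25 .$$
Since $\kappa=\delta^{10}$, the lemma follows. ∎

### D. Accuracy Guarantee for the Cumulative Score

*Proof of Theorem 1.* Algorithm 1 has expected $H$-value at least $(1-1/e+\epsilon)H^*$. If the standing assumption fails, step 1 achieves this. Otherwise Lemma 5 or Lemma 11 applies, and Lemma 3(a) loses only a factor $1-\gamma$.

The function $H$ is computable by dynamic programming, and no feasible set exceeds $H^*$. So the best of $O(\epsilon^{-1}\ell\log n)$ runs has $H(S)\ge(1-1/e+\epsilon')H^*$ with the required probability, where $\epsilon'=\epsilon/2$. Pad $S$ to size $k$. With $F_0=F(\emptyset)$, inequality (1) gives
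$$F(S)\ge(1-1/e+\epsilon')(OPT-F_0).$$
The function $F$ is monotone and submodular [1, §III-B]. So exact greedy [12] finds a set of score at least $F_0+(1-1/e)(OPT-F_0)$. Return the better of the two sets.

If $F_0\ge\epsilon' OPT$, greedy has ratio at least $1-1/e+\epsilon'/e$. Otherwise $S$ has ratio at least $(1-1/e+\epsilon')(1-\epsilon')\ge1-1/e+\epsilon'/3$. This proves the theorem with $C=10^{10}$. ∎

## VII. Related Works

**Opinion Maximization.** The closest work is [1], from which we take the problem, submodularity and the walk representation. The equilibrium problem has a greedy $(1-1/e)$-approximation [2]. The objective $H$ also appears as random-walk domination in [13], where it is treated by greedy submodular maximization.

**Coverage and Influence Maximization.** For general maximum coverage, $1-1/e$ is optimal unless P = NP [14]. Bounded frequency allows the improvement of [3]. For linear thresholds on undirected graphs, greedy exceeds its usual guarantee by $\Omega(1/k^3)$ [15], and the directed problem is APX-hard even on acyclic networks [16]. Recent work obtains $1-1/e-\varepsilon$ for influence maximization in nearly linear time for every budget [17], [18]. Those algorithms improve the running time, whereas ours improves the ratio.

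## VIII. Conclusions

The cumulative score at horizon $t$ can be approximated within $1-1/e+1/\mathrm{polylog}\,t$ on every network. We chose the parameters to make the proof easy to check, and we make no claim of practical efficiency. We prove no matching hardness result and nothing about the plurality or Copeland scores. Reducing the exponent $C$ is a natural next step.

## Appendix: Sampling and Precision

All tolerances are at least $1/\mathrm{poly}(n,t)$, since $2^L=O(t+2)$ with a constant depending on $L_0$. We choose a much smaller inverse-polynomial accuracy. We also make the total failure probability of the estimates in one run much smaller than $\epsilon$.

**Sampling.** The events defining $\mathbb Q$, $\mathbb W$ and, for regular $v$, $\mathbb Q^v$ have inverse-polynomial probability. Rejection sampling therefore suffices, and it also yields $\Pi$ because $Y_J\le3$. We cap the number of attempts to resample a past given $v$, and declare $\mathcal V$ false when the cap is reached. There are at most $n$ nodes, so a polynomial cap affects negligible probability. Likewise, polynomially many walks estimate $\bar\alpha_v$ in average TV and suffice for the grouping in Lemma 5.

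**Tests.** We estimate the laws $\alpha_v$, the distances and the tested probabilities once, and use these estimates consistently. The proofs use each threshold only up to a constant factor, so the tests can leave constant-factor slack. The short-return test involves a walk of unbounded length, but it need only be run for $t$ steps. This can only enlarge $D$, and (6) and Lemma 7 use only loops completed by time $t$.

**Convex programs.** The Frank–Wolfe method [19] with estimated gradients gives (2). The expectations defining $\mathcal C$ and (9) involve polynomially bounded Lipschitz functions of polynomially many bounded variables. Hoeffding's inequality on a fine net shows that polynomially many samples approximate them uniformly.

We relax the sampled constraints by the estimation error, so that the solution of Lemma 8 stays feasible. Each projection is then a bounded semidefinite program of polynomial size. Solving it to sufficiently small additive error preserves the progress bound, (8) and (11), up to errors absorbed above.

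**Rounding.** The Gaussians in Lemma 9 need only entrywise powers of a Gram matrix, to finite precision. The operator $\mathsf P$ and the function $\psi$ are absorption probabilities of finite Markov chains, and are found by solving linear systems.
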